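# Logical Queries over Views of Trees and Graphs: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bailey, Dong and To proved that equality-free first-order logic is decidable over unary conjunctive views. We ask what happens when the query is monadic second-order (MSO) and the database has a built-in tree or graph, which both the query and the views may use. All other relations are arbitrary and are seen only through unary conjunctive views.

Our first result extends Rabin's theorem. Satisfiability is decidable over binary trees, finite or infinite, given by their two successor relations. The problem is Ackermann-complete, and is hard already for equality-free first-order queries over finite words.

Our second result is the counterpart of the Courcelle–Seese dichotomy. Let MSO quantify over sets of vertices and of edges. Satisfiability over an MSO-definable class of finite graphs is decidable exactly when the class has bounded treewidth and, for some $n$, no member has as a subgraph the disjoint union of an $n$-vertex path and $n$ stars with $n$ leaves. In particular, it is undecidable over unranked trees when the views may use the child relation.

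**Categories and Subject Descriptors:** F.4.1 [Mathematical Logic]; H.2.3 [Database Languages]

**Keywords:** satisfiability, unary view, conjunctive query, monadic second-order logic, treewidth, unary negation

## 1. Introduction

A view exposes part of a database and conceals the rest. Bailey, Dong and To [2010] showed that this concealment can make a logic decidable. Their logic UCV is equality-free first-order logic that reaches the base relations only through unary conjunctive views, and it extends the Löwenheim class. Their goal was to locate the border of decidability for queries over views. They explored it by strengthening the views, and conjectured that the query itself could at least be given equality.

The Löwenheim class is only the first of the decidable monadic theories. Rabin [1969] proved that MSO is decidable on binary trees. By Courcelle [1990] and Seese [1991], MSO with edge-set quantifiers is decidable on a definable class of finite graphs exactly when the class has bounded treewidth. This paper determines what remains of these theorems when the unary predicates are views.

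### 1.1 Informal Statement of the Problem

A database consists of a *built-in* structure, such as a binary tree with successors $S_0,S_1$, and of arbitrary *hidden* relations on the same universe. Views may join the two kinds of relation, as in

$$V_1(x)\leftarrow \mathit{Ref}(x,y),\ S_0(x,x'),\ S_0(y,y'),\ \mathit{Ref}(x',y')$$
$$V_2(x)\leftarrow \mathit{Ref}(x,y),\ \mathit{Ref}(y,z),\ \mathit{Ref}(z,x).$$

A query is an MSO sentence about the built-in structure and the views. It might say that every branch meets $V_1$ infinitely often and that $V_2$ has exactly three elements. We ask for which classes of built-in structures satisfiability is decidable.

The usual way to satisfy a view is to give it fresh witnesses. Here the query controls the universe, so fresh elements have to come from pumping the tree. Nodes that cannot be pumped are shared by many witnesses. Views can detect this sharing, which may prevent further nodes from being pumped, and so on. The main work is to bound this cascade.

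### 1.2 Contributions

- **Binary trees** (Theorems 4.2 and 5.2). Satisfiability is decidable over all binary trees and over finite ones, and is Ackermann-complete. The lower bound holds for UCV itself over finite words with a built-in successor.
- **Finite graphs** (Theorem 6.1). Let $B_n$ be the disjoint union of a path on $n$ vertices and $n$ stars with $n$ leaves each. Allow MSO to quantify over edge sets. Over an MSO-definable class of finite graphs, satisfiability is decidable if and only if the class has bounded treewidth and some $B_n$ is a subgraph of no member.

Views therefore add exactly one obstruction to the one found by Seese. Long paths are harmless, and so are many large stars, but the two together are not, even when no edge joins them.

### 1.3 Paper Outline

Section 2 collects the results we cite. Section 3 defines the logic and a normal form. Section 4 proves decidability over binary trees, and Section 5 proves the lower bounds. Section 6 establishes the dichotomy. Sections 7, 8 and 9 cover applications, related work and open problems.

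## 2. Preliminaries

### 2.1 Views

Structures are relational and nonempty. A *conjunctive query* is an existentially quantified conjunction of relational atoms. A *view* is a conjunctive query with one free variable, its *head variable*. A *match* is an assignment to all the variables that satisfies the atoms. Conjunctive queries are preserved by homomorphisms.

### 2.2 Trees and graphs

A *binary tree* is a nonempty prefix-closed subset of $\{0,1\}^*$, with relations $S_i(x,xi)$ for $i=0,1$. A *finite word* is a finite binary tree with $S_1$ empty. An *unranked tree* is a finite rooted tree with the relation $\mathit{Child}$. Graphs are finite, simple and undirected, with edge relation $E$. Subgraphs need not be induced.

**Proposition 2.1.**

1. [Ding and Oporowski 1995] For all $w,\Delta$ there is $c$ such that the vertices of every graph of treewidth at most $w$ and degree at most $\Delta$ can be partitioned into parts of size at most $c$ whose quotient graph is a forest.
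2. [Fertin et al. 2004] For every $w$ there is $c$ such that every graph of treewidth at most $w$ has a proper $c$-colouring in which any two colour classes induce a disjoint union of stars.

### 2.3 Monadic second-order logic

MSO includes equality. On graphs it also has variables for sets of edges.

A parity automaton runs on binary trees labelled by letters. A transition gives a state, a letter, the directions in which the node has children, and a state for each child. A run accepts if it starts in an initial state and every infinite branch satisfies the *parity condition*: the greatest priority seen infinitely often is even.

**Proposition 2.2.**

1. [Rabin 1969; Thomas 1997] An MSO sentence about labelled binary trees can be translated, in primitive recursive time, into an equivalent nondeterministic parity automaton.
2. [Emerson and Jutla 1991] In a finite parity game, a player who wins from every position has one positional strategy that wins from every position.
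3. [Seese 1991] A class of graphs with decidable MSO satisfiability has bounded treewidth.
4. [Lampis 2012; Gajarský and Hliněný 2015] From $q$ and a labelled unranked tree $H$ one can compute $t$ with the following property. If a node has at least $t$ child subtrees isomorphic to $H$, then adding another preserves all MSO sentences of quantifier rank $q$.

We also use the standard fact that replacing a subtree by one satisfying the same MSO sentences of rank $q$ preserves such sentences.

### 2.4 Guarded negation

Formulas of GNFO are built from atoms and equalities by $\wedge$, $\vee$, $\exists$ and $\alpha\wedge\neg\psi$, where the atom $\alpha$ contains the free variables of $\psi$. Sentences may be negated freely.

**Proposition 2.3** [Bárány et al. 2015]. Finite satisfiability of GNFO is decidable.

### 2.5 Ackermannian complexity

Let $F_0(n)=n+1$, and let $F_{j+1}(n)$ be the $n$-fold iterate of $F_j$ at $n$. The class ACK consists of the problems decidable in time $F_r(r)$, where $r$ is a primitive recursive function of the input length. Completeness refers to primitive recursive reductions [Schmitz 2016].

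## 3. Definition of Monadic Second-Order Unary-Conjunctive-View Logic

Let $\mathcal K$ be a class of trees or graphs. A *database over* $\mathcal K$ is a member of $\mathcal K$ expanded by arbitrary hidden relations. A *query* is an MSO sentence whose relation symbols are the built-in relations and finitely many views. The views may use both built-in and hidden relations. $\mathrm{SAT}(\mathcal K)$ asks whether a given query holds in some database over $\mathcal K$. The views and the hidden vocabulary are part of the input.

A query can see a unary hidden relation through a view. It can use any existential positive formula with one free variable, since such a formula is a disjunction of views after equated variables are identified. It can also *forbid* an existential positive formula, that is, assert that no assignment satisfies it.

Over binary trees we work with the following normal form.

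**Definition 3.1.** A *specification* consists of:

- a finite set $\Sigma$ of labels, some of them initial, where each label $a$ has a priority and a set $\mathrm{dir}(a)\subseteq\{0,1\}$;
- binary symbols $G_1,\dots,G_k$, called *pointers*;
- a finite set $\Phi$ of Boolean conjunctive queries over $\Sigma,S_0,S_1,G_1,\dots,G_k$, each with at most $m$ variables, where $m\ge2$.

A *frame* is a structure over this vocabulary in which each node has exactly one label $a$, and has an $S_i$-successor if and only if $i\in\mathrm{dir}(a)$. *Paths* in a frame follow $S_0$- and $S_1$-edges forwards. A *solution* is a frame with a distinguished root such that:

1. the root has an initial label, and no node has two $S_i$-successors for the same $i$;
2. every infinite path from the root satisfies the parity condition;
3. for each $j$, every node has a $G_j$-successor that lies on a path from the root;
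4. no member of $\Phi$ holds.

Every solution yields one whose $S$-edges form a binary tree. To obtain it, unfold from the root, and put a $G_j$-edge between two nodes whenever their images have one. The unfolding map is a homomorphism, so condition 4 is preserved. Condition 3 supplies the pointer targets.

**Lemma 3.2.** From a query one can compute, in primitive recursive time, a specification that has a solution if and only if the query is satisfiable over binary trees. The numbers $k$ and $m$ depend only on the views.

*Proof.* Divide the variables of each view into the connected components formed by its $S$-atoms. Choose a variable $y_Q$ in each component $Q$, taking the head variable in the component that contains it. Let $\theta_Q(y_Q)$ say that the $S$-atoms of $Q$ can be satisfied. In a binary tree the $S_i$ and their inverses are partial functions, so the value of $y_Q$ determines such an assignment on $Q$. Introduce a pointer $G_Q$ for each component other than a head component.

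Annotate each node with a bit for each $\theta_Q$, and with a bit for each view $V$ that says whether the node *claims* $V$. Take a parity automaton checking that:

- the query holds when the views are replaced by the claims;
- the $\theta_Q$-bits are correct;
- a node claiming $V$ satisfies $\theta_Q$ for the head component $Q$ of $V$.

The labels are the transitions of this automaton, with their directions and priorities. A label is initial if its state is.

Call an assignment $\nu$ to the variables of $V$ *designated* if it satisfies the $S$-atoms, its head value $x$ claims $V$, and $G_Q(x,\nu(y_Q))$ holds for every non-head component. The *derived database* consists of the images of the hidden atoms under all designated assignments. Its relations have existential positive definitions. We let $\Phi$ forbid:

- an $S_i$-edge whose two transitions disagree on the state of the child;
- a $G_Q$-edge from a node claiming the view of $Q$ to a node without the $\theta_Q$-bit;
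- a node that satisfies $V$ in the derived database but does not claim $V$.

In a tree solution, each claim has a designated assignment. Hence the claims are exactly the values of the views in the derived database, and that database satisfies the query.

Conversely, take a model of the query. Make exactly the true claims, choose a match for each, and direct the pointers accordingly. Set the remaining pointers arbitrarily, and label the tree by an accepting run. The designated assignments are the chosen matches, so the derived database is contained in the model. Thus no member of $\Phi$ holds. ∎

## 4. Decidability over Binary Trees

**Theorem 4.1.** If a specification has a solution, then it has one with at most $F_{2K+7}(s)$ nodes. Here $K=(k+5)^m$, and $s$ is a fixed elementary function of the size of the specification.

We first record the consequence for satisfiability.

**Theorem 4.2.** Satisfiability over binary trees is in ACK. The same holds over finite binary trees and over finite words.

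*Proof.* Apply Lemma 3.2 and test all frames up to the size in Theorem 4.1. Being finite means having no infinite branch, so both restricted classes are MSO-definable. ∎

*Proof of Theorem 4.1.* Let $\mathbf I_0$ be a tree solution. Delete pointer edges until every node has exactly one $G_j$-successor for each $j$. We apply four procedures:

$$\mathbf I_0\xrightarrow{\ \texttt{select}\ }(\mathbf I_0,C)\xrightarrow{\ \texttt{graft}\ }\mathbf I_1\xrightarrow{\ \texttt{collapse}\ }\mathbf I_2\xrightarrow{\ \texttt{rebuild}\ }\mathbf I_3 .$$

The first chooses a bounded set $C$ of nodes that may be shared. The second makes every other pointer target repeatable. The last two build a small solution. We describe all four and then prove them correct.

Write $d$ for distance in the tree, and put $h=2m+2$. Write $p\ll p'$ if $p$ is an ancestor of $p'$ and $d(p,p')\ge h$. The *piece* $[p,p')$ is the subtree at $p$ with the subtree at $p'$ removed.

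A *move* is one of $0,1,\bar0,\bar1,g_1,\dots,g_k$. The move $i$ goes to the $i$-child, the upward move $\bar i$ is its inverse, and $g_j$ follows the pointer $G_j$. An *address* is a word of at most $m$ moves with no factor $i\bar i$ or $\bar i i$. There are at most $K$ addresses. We write $x\cdot\alpha$ for the node reached from $x$ along $\alpha$, if there is one.

The *colour* of $x$ is the partial function sending $\alpha$ to the label of $x\cdot\alpha$. Relative to a set $C$ of nodes, write $x\sqsubseteq y$ if $x$ and $y$ have the same colour and, for all addresses $\alpha$,

$$x\cdot\alpha\in C\quad\Longrightarrow\quad y\cdot\alpha=x\cdot\alpha .$$

#### The procedure `select`

We maintain $C$ and a finite partition of the tree into *thin* and *open* classes. A thin class contains no pair $p\ll p'$. An open class has a *template*: a partial map $\mu$ from addresses to nodes, such that $x\cdot\alpha=\mu(\alpha)$ for every member $x$ and every $\alpha\in\operatorname{dom}\mu$. A member $x$ is *generic* if there is no $\alpha\notin\operatorname{dom}\mu$ with $x\cdot\alpha\in C$.

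A pair $p\ll p'$ *surrounds* $y$ if $y\in[p,p')$ and $y$ is at distance at least $h$ from both $p$ and $p'$. A node is *covered* if it is surrounded by two members of one open class.

Initially $C$ is empty, and the classes are the colour classes, all open with empty templates. We repeat the following round.

1. Add every uncovered node to $C$.
2. If every open class has generic members $a\ll a'$, stop.
3. Otherwise split an open class that has no such members. Its generic members form a thin class. Each other member $x$ chooses $\alpha\notin\operatorname{dom}\mu$ with $c=x\cdot\alpha\in C$. The members with the same pair $(\alpha,c)$ form an open class with template $\mu\cup\{\alpha\mapsto c\}$.

Empty classes are discarded. From now on $C$ denotes the final set.

#### The procedure `graft`

A *seam* is a pair $\sigma=(u,v)$ of nodes with $u\sqsubseteq v$ or $v\sqsubseteq u$. It represents putting the subtree at $v$ in the place of the subtree at $u$. The same addresses are defined at $u$ and at $v$. The *origin* of such an address $\alpha$ is $u\cdot\alpha$ if $\alpha$ begins with an upward move, and is $v\cdot\alpha$ otherwise. Call $\alpha$ *live* if $|\alpha|<m$ and no prefix of $\alpha$ that ends in a pointer move has its origin in $C$. Prefixes include $\alpha$ itself.

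We form $\mathbf I_1$ by adding the following to $\mathbf I_0$, whose nodes we call *old*.

- For every seam $\sigma$ and live address $\alpha$, add a *new* node $\langle\sigma,\alpha\rangle$ with the label of its origin. If $\alpha$ is defined but not live, $\langle\sigma,\alpha\rangle$ denotes the origin itself.
- For every live $\alpha$ and move $\xi$ such that $\alpha\xi$, after cancellation, is defined, add the edge along which $\xi$ leads from $\langle\sigma,\alpha\rangle$ to $\langle\sigma,\alpha\xi\rangle$.

The result is a frame in which every node has exactly one $G_j$-successor for each $j$. A new node has at most one $S_i$-successor for each $i$, while an old node may have many.

#### The procedure `collapse`

Two nodes of $\mathbf I_1$ have the same *type* if they satisfy the same unary conjunctive queries with at most $m$ variables and with parameters from $C$. In addition, we give each member of $C$ a type of its own. Let $\mathbf I_2$ be the quotient frame, in which two types are joined by an edge if some representatives are. Put $\ell=|I_2|+1$. This number is elementary in $|C|$ and the size of the specification.

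A *fragment* of a frame is a finite binary tree with a map into the frame that preserves $S_0$ and $S_1$. A *loop at* $q$ is a fragment in which the root and a designated leaf, different from the root, are both mapped to $q$. A type is *needed* if it is the type of a pointer target in $\mathbf I_1$ that is not in $C$.

Subproperty 4.6 will provide the following objects in $\mathbf I_2$.

- **(a)** A fragment with at most $2\ell^2$ nodes, the *backbone*. Its root has the type of the root of $\mathbf I_0$, and the type of every old node occurs in it.
- **(b)** For each needed type, a loop with at most $6\ell$ nodes in which that type occurs. It is a loop at the type of an old node.
- **(c)** For each type $t$ and direction $i$ of its label, an $S_i$-successor $\mathrm{next}(t,i)$. Every infinite path along these edges satisfies the parity condition.

#### The procedure `rebuild`

Put

$$Z=9\ell^2,\qquad D=2(k+2)Z,\qquad N=2(D+k+5)^{m+1}.$$

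For each needed type, stack $N$ copies of its loop, identifying each designated leaf with the next root. Insert this stack into the backbone at a node having the type of its root, so that the former children of that node hang from the last designated leaf.

The resulting tree is the *trunk*. It has at least $N$ nodes of each needed type. For each $c\in C$, choose one trunk node $\hat c$ of the type of $c$, and call it an *anchor*. Add $N$ isolated *reserve* nodes of every type. There are now at most $ZN$ nodes, each labelled according to its type.

Supply the missing edges at each node $x$ as follows.

- If $x$ has type $t$ and lacks a required $i$-child, give it an $S_i$-edge to a reserve node of type $\mathrm{next}(t,i)$.
- For each $j$, take a node of $\mathbf I_1$ with the type of $x$, and let $v$ be its $G_j$-successor. If $v\in C$, add a $G_j$-edge from $x$ to $\hat v$. Otherwise add one from $x$ to a trunk node of the type of $v$.

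Except for edges to anchors, there are at least $N$ candidate targets. We choose them one edge at a time. Let $\Gamma$ be the undirected multigraph of all edges present so far, with the anchors deleted. We choose a candidate that has been chosen fewer than $D$ times and, unless $x$ is an anchor, is at distance more than $m$ from $x$ in $\Gamma$.

The result is $\mathbf I_3$, rooted at the root of the trunk. Subproperty 4.7 shows that it is a solution. Its size is elementary in $|C|$ and the specification. With Subproperty 4.3 and $s$ large enough, this gives the bound $F_3(F_{2K+6}(s))\le F_{2K+7}(s)$. ∎

It remains to prove the subproperties.

**Subproperty 4.3** (Correctness of `select`). The procedure stops with $|C|\le F_{2K+6}(s)$. For every node $y\notin C$ there are $p\ll p'$ surrounding $y$, and nodes $a\ll a'$, with $a\sqsubseteq p'$ and $a'\sqsubseteq p$.

*Proof.* We first show that with $n$ classes, fewer than $4^{hn}$ nodes are uncovered. Call a node an *event* if it is uncovered, or if both of its child subtrees contain uncovered nodes.

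Suppose a branch has $2h+1$ events in one class. Let $p,e,p'$ be the first, middle and last of these. Then $p\ll e\ll p'$, so the class is open. The pair $p,p'$ surrounds $e$ and every node in the child subtree of $e$ that leaves the branch. This contradicts $e$ being an event. So every branch has at most $2hn$ events.

In any subtree containing uncovered nodes, their lowest common ancestor is an event. Induction on $r$ now shows that a subtree with at most $r$ events per branch has at most $2^r-1$ uncovered nodes. This proves the claim, also for infinite trees.

Measure a state by $|C|$ plus the number of classes. One round takes a state of size $x$ to one of size at most

$$f(x)=(K+1)(x+4^{hx}).$$

The *rank* of an open class is the number of addresses outside the domain of its template. A split at rank $i$ creates open classes of rank $i-1$ only. Define

$$b_0(x)=x,\qquad b_{i+1}(x)=(b_i\circ f)^x(b_i(x)).$$

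We claim that a sequence of splitting rounds that starts at size $x$, and splits only at ranks below $i$, is finite and ends at size at most $b_i(x)$. This is trivial for $i=0$. A sequence that splits only at ranks below $i+1$ creates no class of rank $i$, so it splits at most $x$ such classes. The induction hypothesis applies before, between and after those splits, and the claim follows.

Choose $s\ge(|\Sigma|+1)^K$ so large that $f(x)\le F_3(x)$ for $x\ge s$. For these $x$, the $(2x+1)$-fold iterate of $F_j$ at $x$ is at most $F_{j+2}(x)$. Induction gives $b_i(x)\le F_{2i+3}(x)$. The procedure therefore stops with $|C|\le f(b_{K+1}(s))\le F_{2K+6}(s)$.

At that point every $y\notin C$ is surrounded by members $p,p'$ of an open class, and this class has generic members $a\ll a'$. If $a\cdot\alpha\in C$, then $\alpha$ is in the domain of the template, so $p'\cdot\alpha=a\cdot\alpha$. Members of a class have the same colour. Hence $a\sqsubseteq p'$, and likewise $a'\sqsubseteq p$. ∎

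**Subproperty 4.4** (`graft` creates no forbidden match). Every substructure of $\mathbf I_1$ with at most $m$ nodes has a homomorphism to $\mathbf I_0$.

*Proof.* Let $X$ be its set of nodes. For each seam $\sigma$, let $X_\sigma$ consist of the new nodes $\langle\sigma,\alpha\rangle$ such that $\langle\sigma,\beta\rangle\in X$ for every prefix $\beta$ of $\alpha$. Name the two components of $\sigma$ as $z'$ and $z$ so that $z'\sqsubseteq z$.

Map $\langle\sigma,\alpha\rangle\in X_\sigma$ to $z\cdot\alpha$. Map every other new node to its origin, and every old node to itself. Labels are preserved because $z$ and $z'$ have the same colour.

The origin map preserves every edge, except possibly the edge into $\langle\sigma,\varepsilon\rangle$ from its parent. If $\langle\sigma,\varepsilon\rangle$ is in $X$, then it is in $X_\sigma$. So edges that meet no $X_\sigma$ are preserved. Edges within one $X_\sigma$ are preserved by the definition of the map.

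Any remaining edge joins $\langle\sigma,\alpha\rangle\in X_\sigma$ to an old node $\langle\sigma,\alpha\xi\rangle$. If $|\alpha\xi|=m$, then $X$ contains this old node and the $m$ new nodes given by the prefixes of $\alpha$, which is impossible. Hence $\xi$ is a pointer move and the old node is some $c\in C$. Now $c$ is $z\cdot\alpha\xi$ or $z'\cdot\alpha\xi$. Since $z'\sqsubseteq z$, we have $z\cdot\alpha\xi=c$ in both cases. ∎

**Subproperty 4.5** (`graft` makes targets repeatable). Every pointer target of $\mathbf I_1$ outside $C$ occurs in a loop of $\mathbf I_1$ at an old node.

*Proof.* The target is either an old node $y\notin C$, or a new node $\langle\sigma,\gamma\rangle$ where $\gamma$ ends in a pointer move and has origin $y\notin C$. Take $p,p',a,a'$ for $y$ from Subproperty 4.3. Choose $q$ on the path from $a$ to $a'$, at distance at least $m+1$ from both.

Form a tree by stacking copies of

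$$[q,a'),\qquad[p,p'),\qquad[a,q),$$

each in the place of the subtree missing from the previous one. Finish with a leaf that is a copy of $q$. Map each node to the old node that it copies, with the following exceptions. In them, $\beta$ is an address without pointer moves.

- The node reached by $\beta$ from the root of the second piece goes to $\langle(a',p),\beta\rangle$, if $|\beta|<m$.
- The node reached by $\beta$ from the root of the third piece goes to $\langle(p',a),\beta\rangle$, if $|\beta|<m$.
- If the target is new, the node reached by $\beta$ from the copy of $y$ in the second piece goes to $\langle\sigma,\gamma\beta\rangle$, if $|\gamma\beta|<m$.

The pairs $(a',p)$ and $(p',a)$ are seams, and all these addresses are live. The exceptions form balls of radius less than $m$ whose centres are at least $h$ apart. So the balls are disjoint and non-adjacent. They contain neither the root nor the final leaf.

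For a node in or adjacent to a ball, the origin of its address is the old node that it copies. Hence each edge meeting a ball is mapped to an edge added by `graft`. Every other edge is a copy of an edge of $\mathbf I_0$.

Keeping only the paths from the root to the final leaf and to the copy of $y$ gives the required loop at $q$. ∎

**Subproperty 4.6** (Correctness of `collapse`). The objects (a), (b) and (c) exist.

*Proof.* A fragment of $\mathbf I_2$ with $r$ marked nodes, including the root, can be shrunk to at most $2r\ell$ nodes without losing a marked node. First keep only the ancestors of marked nodes. Fewer than $2r$ nodes are then marked or branching. On each path between consecutive such nodes, cut out sections between interior nodes of the same type. At most $\ell-1$ interior nodes remain on each path, and marked leaves remain leaves.

For (a), mark the root of $\mathbf I_0$ and one old node of each type that has one, and shrink the tree of their ancestors. For (b), take the loop of Subproperty 4.5, mark its root, its designated leaf and the target, and shrink.

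For (c), consider the game on $\mathbf I_2$ in which the first player chooses a direction of the current label and the second chooses a successor in that direction. The second player wins the finite plays and those that satisfy the parity condition.

She wins from every type by tracking a representative in $\mathbf I_1$. At a new node she takes the unique successor, and at an old node she takes its child in $\mathbf I_0$. The new nodes of one seam form a finite tree, so an infinite play eventually follows a branch of $\mathbf I_0$. Proposition 2.2(2) now provides $\mathrm{next}$. ∎

**Subproperty 4.7** (Correctness of `rebuild`). All choices can be made, and $\mathbf I_3$ is a solution.

*Proof.* At most $(k+2)ZN$ edges are chosen, so at most $N/2$ nodes are ever chosen $D$ times. The degree of $\Gamma$ never exceeds $D+k+5$, so fewer than $N/2$ nodes are within distance $m$ of $x$. A candidate therefore remains. The trunk is a tree, so the final $\Gamma$ has no cycle of length at most $m$, counting self-loops and parallel edges as cycles.

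Conditions 1 and 3 of Definition 3.1 hold by construction, since all pointers end in the trunk. An infinite path leaves the trunk and then follows $\mathrm{next}$, which gives condition 2.

For condition 4, take a set $X$ of at most $m$ nodes. We construct a homomorphism from the substructure on $X$ to $\mathbf I_1$. Note that for every edge of $\mathbf I_3$, there is an edge of $\mathbf I_1$ with the same symbol between nodes of the same two types.

Send $\hat c$ to $c$. This preserves the edges between anchors, because $c$ is the only node of its type. The rest of $X$ induces a forest in $\Gamma$, and we root each component. For a node $y$ of this forest, let $\psi_y(x)$ be the conjunctive query describing the subtree at $y$, with $x$ standing for $y$. It lists the labels and edges of that subtree and its edges to and from the anchors in $X$, with the parameter $c$ for $\hat c$.

We show by induction that every node of $\mathbf I_1$ with the type of $y$ satisfies $\psi_y$. Suppose that $y'$ is a child of $y$ in the forest, joined by an edge $R(y,y')$. There is an edge $R(v,v')$ in $\mathbf I_1$ between nodes of the same types. By induction, $v$ satisfies

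$$\exists x'\,\bigl(R(x,x')\wedge\psi_{y'}(x')\bigr).$$

This query has at most $m$ variables, so it holds at every node of the type of $v$. Edges in the opposite direction, edges involving an anchor, and labels are handled in the same way. The conjunction of these queries is $\psi_y$.

Each component therefore maps into $\mathbf I_1$ consistently with the anchors. A match of a member of $\Phi$ in $\mathbf I_3$ would give one in $\mathbf I_1$, and by Subproperty 4.4 one in $\mathbf I_0$. ∎

## 5. Lower Bounds

Bailey et al. [2010] simulate two-counter machines using views with inequality. We have no inequality. Instead we force a positive formula to hold of all increasing pairs in a list.

Let $\mathit{Num}$ and $\mathit{Zero}$ be unary relations, and let $L(u,v)$ be an existential positive formula. A database is *numbered* if $\mathit{Num}$ is a finite list $y_1,\dots,y_N$ of *numbers*, $\mathit{Zero}=\{y_1\}$, and $L(y_i,y_j)$ holds whenever $i<j$. It is *exactly numbered* if $L$ holds of no other pairs. Put

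$$\mathit{gap}(u,u')\ :=\ u=u'\ \vee\ L(u',u)\ \vee\ \exists r\,(L(u,r)\wedge L(r,u')).$$

In a numbered database, $\mathit{gap}(y_i,y_j)$ holds whenever $j\ne i+1$. In an exactly numbered one, the converse holds too.

**Lemma 5.1.** From $L$ and a deterministic two-counter machine $\mathcal M$, started with zero counters, one can compute an equality-free first-order query $\mathit{run}_{\mathcal M}$, using fresh hidden relations, such that:

1. if a numbered database satisfies $\mathit{run}_{\mathcal M}$, then $\mathcal M$ halts;
2. if $\mathcal M$ halts in fewer than $N$ steps, then every exactly numbered database with $N$ numbers has an expansion satisfying $\mathit{run}_{\mathcal M}$.

*Proof.* The number $y_i$ stands for $i-1$, both as a time and as a counter value. We require every number to have exactly one state, and to have a $C_1$-successor and a $C_2$-successor among the numbers. A number in a non-halting state must also have a $\mathit{Next}$-successor among the numbers. We forbid $\mathit{Next}(x,x')\wedge\mathit{gap}(x,x')$.

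A value $u$ tests as zero by $\mathit{Zero}(u)$, and as nonzero by $\exists r\,L(r,u)$. We require the initial state at $y_1$, and forbid counter values there that test as nonzero. For each transition, we forbid a $\mathit{Next}$-edge whose source has the state and test results of the transition, and whose target has a wrong state or a wrong counter value. A change from $u$ to $u'$ is wrong if it satisfies:

- $\mathit{gap}(u,u')$, for an increment;
- $\mathit{gap}(u',u)$, for a decrement;
- $L(u,u')\vee L(u',u)$, for an unchanged counter.

In a numbered model, choose one successor of each required kind. By induction, $y_i$ carries the configuration at time $i-1$, as long as the machine has not halted earlier. The last number has no $\mathit{Next}$-successor among the numbers, so the machine halts.

Conversely, write a halting run on the first numbers. Give the remaining numbers the halting state and zero counters. If the numbering is exact, nothing forbidden occurs. ∎

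### 5.1 Finite words

**Theorem 5.2.** Satisfiability over finite words is ACK-hard, even for equality-free first-order queries whose only atoms are views. Hence the three problems in Theorem 4.2 are ACK-complete.

*Proof.* Given $d\ge1$, we construct a query whose models are all numbered, and which has an exactly numbered model with $F_d(2)$ numbers.

This suffices. We have $F_{d+1}(2)\ge F_d(d)$, and two-counter machines simulate Turing machines with elementary overhead [Minsky 1967]. So from an instance of a problem in ACK we can compute $d$ and a machine $\mathcal M$ that halts in fewer than $F_d(2)$ steps if the instance is positive, and never halts otherwise. We then conjoin $\mathit{run}_{\mathcal M}$.

Write $S$ for $S_0$. Local conditions ensure that the positions carry labels spelling a word in

$$\mathit{Zero}\ \mathit{One}\ (\mathit{Link}^+\,\mathit{New})^*.$$

Each factor $\mathit{Link}^+\mathit{New}$ is a *block*, and the numbers are the positions not labelled $\mathit{Link}$. Every position in a block must have successors among the numbers for hidden relations $A_1,\dots,A_d$, the one for $A_1$ being labelled $\mathit{Zero}$ or $\mathit{One}$. These successors form its *stamp*. Every link must have a $Q$-successor among the numbers.

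Let $x=_iy$ say that $x$ and $y$ have a common $A_j$-successor for every $j\le i$. Define

$$L(u,v):=(\mathit{Zero}(u)\wedge\mathit{One}(v))\ \vee\ \exists z\,(\mathit{Link}(z)\wedge Q(z,u)\wedge\mathit{New}(v)\wedge z=_dv),$$

$$x<_iy:=\bigvee_{j\le i}\bigl(x=_{j-1}y\ \wedge\ \exists u,v\,(A_j(x,u)\wedge A_j(y,v)\wedge L(u,v))\bigr).$$

Let $x\le_iy$ abbreviate $x<_iy\vee x=_iy$. We forbid the following formulas.

1. $A_{i+1}(x,y)\wedge x\le_iy$, for $1\le i<d$.
2. $\mathit{Num}(y)\wedge(Q(x,y)\vee S(y,x))\wedge x\le_dy$.
3. $\mathit{Link}(x)\wedge S(x,x')\wedge(x<_dx'\vee x'<_dx)$.
4. $\mathit{Num}(y)\wedge S(y,x)\wedge Q(x,u)\wedge L(r,u)$.
5. $\mathit{Link}(x)\wedge\mathit{Link}(x')\wedge S(x,x')\wedge Q(x,u)\wedge Q(x',u')\wedge\mathit{gap}(u,u')$.
6. $S(x,y)\wedge\mathit{New}(y)\wedge Q(x,u)\wedge L(u,r)\wedge(\mathit{One}(r)\vee r<_dx)$.

*A large model.* Start with $y_1,y_2$, which have no stamps, and call the following routine on the empty tuple. Suppose it is called on $w$ when there are $n$ numbers.

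- If $|w|<d$, it calls itself on $wy_1,\dots,wy_n$ in turn.
- If $|w|=d$, it appends a block with stamp $w$, whose $n$ links point by $Q$ to $y_1,\dots,y_n$ in order.

A call with $|w|=d-j$ raises the count from $n$ to $F_j(n)$, so we end with $F_d(2)$ numbers. The stamps of the blocks increase lexicographically, and $L$ is exactly the order of the numbers. Coordinate $i+1$ of a stamp is a number created before any block with the same first $i$ coordinates, so formula 1 has no match. Formulas 2–6 have none by the construction of the blocks.

*Every model is numbered.* List the numbers in word order, and choose one successor of each required kind at each position. We prove by induction on $n\ge2$ that $L$ holds of all increasing pairs in $Y=\{y_1,\dots,y_n\}$, and that the stamps of $y_3,\dots,y_n$ lie in $Y^d$. This is clear for $n=2$. Suppose it holds for $n$, and that the set $W$ of later numbers is nonempty.

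We choose $w_1,\dots,w_d\in Y$ in turn, maintaining two conditions:

- some member of $W$ has a stamp beginning with $w_1\dots w_i$;
- if the stamp of a member of $W$ first differs from $w_1\dots w_i$ at coordinate $j$, then that coordinate is in $Y$ and is later than $w_j$.

These conditions imply

$$x\le_iy\quad\text{for all }y\in W\text{ and all }x\text{ whose stamp begins with }w_1\dots w_i.\tag{$*$}$$

If $i<d$, then coordinate $i+1$ of the stamp of every such $x$ is in $Y$. For $i=0$ this is the requirement on $A_1$, and otherwise it follows from $(*)$ and formula 1. Let $w_{i+1}$ be the earliest value of that coordinate among the members of $W$ whose stamps begin with $w_1\dots w_i$. Both conditions persist.

Take $y\in W$ with stamp $w=w_1\dots w_d$, and move backwards through its block. Every position has stamp $w$. Indeed, a first differing coordinate would be in $Y$, by the previous paragraph, and would give a match of formula 3.

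By $(*)$ and formula 2, the number preceding this block is in $Y$, and so are the chosen $Q$-successors of its links. Thus $y=y_{n+1}$. By formulas 4 and 5, those successors are $y_1,\dots,y_t$ in order, for some $t\le n$.

Either $y_n$ is labelled $\mathit{One}$, or its stamp is in $Y^d$ and, by formula 2, lexicographically precedes $w$. If $t<n$, then formula 6 has a match with $u=y_t$ and $r=y_n$. Hence $t=n$. So $L(y_i,y_{n+1})$ holds for all $i\le n$, and the induction is complete. ∎

### 5.2 A path and many stars

**Theorem 5.3.** Let $\mathcal K$ be a class of graphs of bounded treewidth. If every $B_n$ is a subgraph of some member of $\mathcal K$, then $\mathrm{SAT}(\mathcal K)$ is undecidable.

*Proof.* Colour a member of $\mathcal K$ as in Proposition 2.1(2). Each edge has an endpoint for which the other endpoint is its only neighbour of that colour. So every set of oriented edges is defined, for suitable unary relations $X_c,Y_c$, by the fixed formula

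$$E(u,v)\wedge\bigvee_c\bigl((X_c(u)\wedge\mathit{Col}_c(v))\vee(Y_c(v)\wedge\mathit{Col}_c(u))\bigr).$$

Let $S$ and $H$ be two copies of this formula, with separate hidden unary relations. Both the query and the views can use them.

The query says that $S$ is the successor relation of a list $y_1,\dots,y_N$ of $\mathit{Num}$, that $\mathit{Zero}=\{y_1\}$, and that no vertex has two $H$-predecessors. With hidden relations $P$, $Q$ and $\mathit{Last}$, put

$$L(u,v):=\mathit{Num}(u)\wedge\mathit{Num}(v)\wedge\exists c,z\,(P(v,c)\wedge H(c,z)\wedge Q(z,u)).$$

The query also imposes the following conditions.

1. Every number $v$ outside $\mathit{Zero}$ satisfies $\exists u\,(\mathit{Zero}(u)\wedge L(u,v))$.
2. Every $z\notin\mathit{Last}$ with an $H$-predecessor satisfies
$$\exists c,z',u,u'\,(H(c,z)\wedge H(c,z')\wedge Q(z,u)\wedge S(u,u')\wedge Q(z',u')).$$
3. $Q(z,u)\wedge Q(z,u')\wedge L(u,u')$ is forbidden.
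4. $P(v,c)\wedge H(c,z)\wedge\mathit{Last}(z)\wedge Q(z,u)\wedge L(u,u')\wedge S(u',v)$ is forbidden.

We show by strong induction on $i$ that $L(y_i,y_j)$ holds for all $j>i$. Condition 1 gives the case $i=1$. For the step, let $j>i+1$, and take witnesses $c,z$ for $L(y_i,y_j)$. Since $L(y_i,y_{j-1})$ holds, condition 4 shows that $z\notin\mathit{Last}$. So condition 2 applies to $z$.

The $H$-predecessor in condition 2 must be $c$. By induction, $y_i$ is related by $L$, in one direction or the other, to every other number. Condition 3 therefore forces $u=y_i$. Hence $u'=y_{i+1}$, and $c,z'$ witness $L(y_{i+1},y_j)$. Every model is thus numbered.

Conversely, take a member of $\mathcal K$ containing $B_N$, and use its path as the list. For $j\ge2$, let $y_j$ point by $P$ to the centre of the $j$th star. Let $H$ join this centre to $j-1$ of its leaves, which point by $Q$ to $y_1,\dots,y_{j-1}$ respectively. Put the last of these leaves in $\mathit{Last}$. This is an exactly numbered model.

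By Lemma 5.1, the conjunction of our query with $\mathit{run}_{\mathcal M}$ is satisfiable over $\mathcal K$ if and only if $\mathcal M$ halts. ∎

## 6. Extending the Built-in Structure

**Theorem 6.1.** Let $\mathcal K$ be an MSO-definable class of finite graphs. Then $\mathrm{SAT}(\mathcal K)$ is decidable if and only if $\mathcal K$ has bounded treewidth and some $B_n$ is a subgraph of no member of $\mathcal K$.

**Corollary 6.2.** If $\mathcal K$ is closed under minors, then $\mathrm{SAT}(\mathcal K)$ is decidable if and only if $B_n\notin\mathcal K$ for some $n$.

*Proof.* The class is described by finitely many excluded minors [Robertson and Seymour 2004], so it is MSO-definable. If it excludes the planar graph $B_n$, then it has bounded treewidth [Robertson and Seymour 1986]. ∎

The proof of the theorem needs one more decidable case.

**Proposition 6.3.** For every $n$, satisfiability over unranked trees of height at most $n$ is decidable.

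*Proof.* Label each node by the views it claims. Replacing the views by the claims turns the query into an MSO sentence $\varphi$ about labelled trees, say of rank $q$.

We *reduce* a labelled tree from the leaves upwards. At a node of depth $j$ whose child subtrees are already reduced, we keep at most $t_j$ subtrees of each isomorphism type. Here $t_j\ge1$ is a threshold from Proposition 2.2(4) that serves for all of the finitely many reduced subtrees possible at depth $j+1$. Reduction preserves $\varphi$, and the finitely many reduced trees can be computed.

In a reduced tree $\Theta$, call a child of a node of depth $j$ *free* if its subtree occurs exactly $t_j$ times among the child subtrees of that node. An *inflation* of $\Theta$ is a finite tree with a map to $\Theta$ that preserves the root, the labels and $\mathit{Child}$, subject to the following condition. If a node is mapped to $r$ and $s$ is a child of $r$, then the node has at least one child mapped to $s$, and exactly one if $s$ is not free.

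By induction on height, the inflations of $\Theta$ are exactly the trees that reduce to $\Theta$. So it suffices to decide, for each reduced $\Theta\models\varphi$, whether some inflation admits hidden relations that make the claims correct. We express this in GNFO.

For each node $s$ of $\Theta$, introduce a relation $N_s$ with one argument for each free node on the path from the root to $s$, including $s$. We assert $N_{\mathrm{root}}$. For a child $s$ of $r$, we assert the universal closures of

$$N_s(\bar v,v)\to N_r(\bar v)\qquad\text{and}\qquad N_r(\bar v)\to\exists v\,N_s(\bar v,v),$$

omitting $v$ if $s$ is not free.

In a finite model, the true *facts* $N_s(\cdot)$ are the nodes of an inflation, in which the parent of $N_s(\bar v,v)$ is $N_r(\bar v)$. Every inflation arises in this way: represent a node by the tuple of those nodes on its path from the root whose images are free.

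Represent a hidden relation $R$ by relations $R_{s_1\dots s_e}$, one for each tuple of nodes of $\Theta$, whose arguments are the concatenated tuples. For fixed nodes of $\Theta$, an atom $\mathit{Child}$ becomes false or a conjunction of equalities. Take the disjunction over all assignments of nodes of $\Theta$ to the non-head variables of a view $V$, relativising each variable to its relation $N_{s'}$. This gives an existential positive formula $V_s(\bar v)$ saying that $V$ holds at the node $N_s(\bar v)$.

We assert $\forall\bar v\,(N_s(\bar v)\to V_s(\bar v))$ if $s$ claims $V$, and $\forall\bar v\,(N_s(\bar v)\to\neg V_s(\bar v))$ otherwise. All our sentences can be written in GNFO, with any nullary symbol replaced by $\exists z\,P(z)$ for a fresh $P$. Proposition 2.3 completes the proof. ∎

*Proof of Theorem 6.1.* Necessity follows from Proposition 2.2(3) and Theorem 5.3.

For sufficiency, suppose that $\mathcal K$ has bounded treewidth and that no member contains $B_n$. Let $N=n(n+2)$, the number of vertices of $B_n$. A graph with an $n$-vertex path and $N$ vertices of degree at least $N$ contains $B_n$, since the centres and leaves of the stars can be chosen greedily. So each $G\in\mathcal K$ falls under one of two cases.

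*Case 1: $G$ has no $n$-vertex path.* Take a depth-first search forest of $G$ and add a dummy root. This is an unranked tree of height at most $n$. Every edge of $G$ joins a node to one of its ancestors.

*Case 2: fewer than $N$ vertices have degree at least $N$.* Remove these vertices and partition the rest by Proposition 2.1(1). The quotient forest has bounded degree. Root its components, replace each part by a path, and attach the child parts below it through a bounded binary tree of dummy nodes. Use further dummy nodes to join the components and the removed vertices into one finite binary tree. Give each removed vertex its own unary label. Every edge of $G$ now has a removed endpoint or joins nodes at bounded distance in the tree.

In each case there is a finite list of conjunctive queries $\eta_i(u,v)$, independent of $G$, that define partial functions on the labelled tree and together cover all edges. They say, respectively, that $v$ is a given ancestor of $u$, that $v$ carries the label of a given removed vertex, or that $v$ is reached from $u$ by a given sequence of tree moves. For suitable unary relations $X_i$,

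$$E(u,v)\iff\bigvee_i\bigl((X_i(u)\wedge\eta_i(u,v))\vee(X_i(v)\wedge\eta_i(v,u))\bigr).$$

Since the $\eta_i$ are partial functions, the same formula represents every set of edges by subsets of the $X_i$.

Given a query, conjoin the sentence defining $\mathcal K$, and translate the result for each case as follows.

- Substitute the displayed formula for $E$, in the query and in its views.
- Relativise all variables to the non-dummy nodes.
- Replace each edge-set variable by a tuple of set variables.
- Require that the labels encode a nonempty simple graph on the non-dummy nodes, and that the $\eta_i$ are partial functions.

The views become existential positive formulas, which Section 3 permits. Every model of either translation encodes a model over $\mathcal K$. Every model over $\mathcal K$ is encoded by a model of at least one translation. Proposition 6.3 decides the first translation, and Theorem 4.2 decides the second. ∎

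## 7. Applications

### 7.1 Containment and Dependencies

Wherever satisfiability is decidable, so is containment of unary queries under constraints in the same language. One tests the constraints together with $\exists x\,(Q_1(x)\wedge\neg Q_2(x))$. This covers implication of inclusion dependencies between unary conjunctive views, in the presence of arbitrary MSO constraints on the built-in structure.

Views can also be nested. The constraint $\forall x\,(P(x)\leftrightarrow\psi(x))$, for a fresh hidden relation $P$, makes any unary formula $\psi$ available inside other views. Naming negated subformulas in this way expresses every sentence of the unary negation fragment. Our decidability results therefore apply to the conjunction of an MSO sentence about the built-in structure with a unary negation sentence about the whole database.

### 7.2 Documents with References

Consider finite ordered unranked trees with arbitrary reference relations, which an MSO query sees through unary conjunctive views. If the views navigate by first child and next sibling, then the document is a binary tree and Theorem 4.2 applies. The query itself may use child, descendant and document order, since these are MSO-definable. If the views may use the child relation, then satisfiability is undecidable by Theorem 5.3, applied to the class of trees.

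### 7.3 Equality outside the Views

A satisfiable first-order query has a countable model, and every nonempty countable set can be arranged as a binary tree. Theorem 4.2 thus decides both finite and unrestricted satisfiability for UCV with equality outside the views, as Bailey et al. conjectured. We do not claim this special case as new, since it can also be derived from the decidability of guarded negation with constants.

## 8. Related Work

Ten Cate and Segoufin [2013] extended UCV to the unary negation fragment, whose satisfiability problem is 2ExpTime-complete. Bárány et al. [2015] extended it further to guarded negation. These results concern unrestricted or finite structures with no built-in relations. Ten Cate and Segoufin also study unary negation on trees, where the non-unary relations are those of the tree.

The closest combination theorem is that of Kotek, Veith and Zuleger [2016], which builds on Charatonik and Witkowski [2013]. It decides finite satisfiability for an MSO sentence about a part of bounded treewidth, together with a two-variable counting sentence about the whole structure. Two-variable logic with built-in successors remains under study [Michaliszyn and Witkowski 2026]. Two variables cannot in general require or forbid a cyclic join, and the border of decidability is different: the theorem of Kotek et al. holds on every definable class of bounded treewidth, whereas our problem is undecidable on forests. We know of no earlier extension of Rabin's theorem to conjunctive views over unrestricted relations, and of no earlier form of Theorem 6.1.

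Several of our techniques have precedents. Using large girth to avoid unwanted matches is central to Bailey et al. [2010] and Otto [2004]. The procedure `collapse` is a modal filtration. The analysis of `select` follows the usual treatment of controlled lexicographic descent [Figueira et al. 2011].

The cascade of shared nodes resembles the "new nominals" that Rudolph and Glimm [2010] meet in query entailment for description logics with nominals, inverses and counting. They replace critical parts of a model by better-behaved parts obtained as limits. Our generic pieces play a similar role. They are found within the given tree after boundedly many splits, and the construction keeps the tree connected and respects the parity condition.

## 9. Summary and Further Work

Rabin's theorem survives the replacement of unary predicates by unary conjunctive views, at Ackermannian cost. The Courcelle–Seese dichotomy survives with one additional obstruction. Table 1 lists the main cases.

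**Table 1: Satisfiability of MSO queries over unary conjunctive views**

| Built-in structure | Status |
|---|---|
| Finite words, finite binary trees, all binary trees | Ackermann-complete |
| Finite unranked trees of bounded height | Decidable |
| MSO-definable graph classes of bounded degree and treewidth | Decidable |
| Disjoint unions of a path and stars; finite unranked trees | Undecidable |
| Graph classes of unbounded treewidth | Undecidable [Seese 1991] |

Two hypotheses limit Theorem 6.1. The decidable direction uses the definability of $\mathcal K$. The undecidable direction uses edge-set quantifiers, through Seese's theorem. With vertex-set quantifiers alone, dense classes would need a separate classification. We also leave open whether Theorem 4.2 extends to views defined in monadic Datalog.
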